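# Feasible Singular Values beyond Hierarchical Tensor Formats

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that singular values are prescribed for a family of matricizations of one real or complex tensor. If the family is hierarchical, as in the tensor train (TT-)format, the squared feasible values form a polyhedral cone. We ask whether any other family has this property, and show that none does: for mode sizes at least two, its feasible set is not even a finite union of convex sets.

We then prove that deciding feasibility is NP-hard for every fixed non-hierarchical family, with the mode sizes as part of the input. For hierarchical families, known results place the problem in NP ∩ coNP. Unless a non-hierarchical family consists of just two crossing index sets, possibly with their symmetric difference, the problem is complete for the existential theory of the reals. Under the same assumption, in the complex case, every compact semialgebraic set is an affine section of the feasible set for suitable mode sizes. In particular, both statements hold when one crossing matricization is added to the TT-format.

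## 1 Introduction

Let $\mathbb K\in\{\mathbb R,\mathbb C\}$ and $A\in\mathbb K^{n_1\times\dots\times n_d}$. Each set $J$ of modes defines a matricization $A^{(J)}$, whose rows are indexed by the modes in $J$ and whose columns are indexed by the others. We write
$$\rho_J:=A^{(J)}{A^{(J)}}^H,\qquad \lambda^{(J)}(A):=\mathrm{sv}(A^{(J)})^2 .$$
These lists are weakly decreasing, and trailing zeros are ignored. Complementary sets give the same list, so we only consider families $\mathcal K$ of nonempty subsets of $\{1,\dots,d-1\}$.

**Definition 1.1 (Feasibility).** *A collection $\lambda=(\lambda^{(J)})_{J\in\mathcal K}$ is* feasible for $n=(n_1,\dots,n_d)$ *if some $A\in\mathbb K^{n_1\times\dots\times n_d}$ satisfies $\lambda^{(J)}(A)=\lambda^{(J)}$ for all $J\in\mathcal K$. The set of these collections is $\mathcal F^2_{\mathcal K}(n)$.*

*For fixed $\mathbb K$, $d$ and $\mathcal K$, the* tensor feasibility problem $\mathrm{TFP}(\mathcal K)$ *asks whether $\lambda\in\mathcal F^2_{\mathcal K}(n)$. Its input consists of mode sizes $n_\mu\ge1$ in unary and rational lists in binary.*

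The TT-format corresponds to $\mathcal K_{\rm TT}=\{\{1\},\{1,2\},\dots,\{1,\dots,d-1\}\}$. Krämer [15] showed that its feasible set is a polyhedral cone, and decided membership by a linear program built from honeycombs. His first step is a decoupling into local problems, which, as he notes, works for all hierarchical families.

**Definition 1.2 (Hierarchical and exceptional families).** *Two sets $J,J'$* cross *if $J\cap J'\notin\{\emptyset,J,J'\}$. A family is* hierarchical *if no two of its members cross. It is* exceptional *if it equals $\{J,J'\}$ or $\{J,J',J\triangle J'\}$ for two crossing sets.*

For other families the decoupling fails, but its consequences might still hold for different reasons. This leads to our question: *which families have a feasible set that is a convex cone, or that at least admits short certificates of feasibility and infeasibility?*

### 1.1 The quantum marginal problem

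The $\rho_J$ are the reduced states of a pure state, so feasibility is a spectral version of the quantum marginal problem. The following is known.

*Disjoint subsystems.* Here the normalized feasible spectra form a moment polytope [13]. Its inequalities were described by Klyachko [14]; see [21] for recent computations. Bürgisser, Christandl, Mulmuley and Walter [4] proved that membership lies in NP ∩ coNP.

*Nested subsystems.* The spectra of a state and of one partial trace were studied by Daftuar and Hayden [6] and by Li, Poon and Wang [16]. This is the local problem of the TT-format.

*Crossing subsystems.* Christandl, Şahinoğlu and Walter [5] characterized feasibility for $d=4$ and $\mathcal K=\{\{1\},\{2\},\{3\},\{1,2\},\{2,3\},\{1,2,3\}\}$ through the asymptotics of recoupling coefficients. Huber and Wyderka [10] gave a hierarchy of semidefinite programs that refutes infeasible spectra. Nonlinear constraints are known in the related tetrahedral Horn problem [1].

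*Prescribed matrices.* If the marginals themselves are given and the number of subsystems grows, consistency with a mixed state is QMA-complete [3, 17]. At fixed order, that problem is a semidefinite program of polynomial size. We are not aware of an earlier hardness result for prescribed spectra at fixed order.

### 1.2 Overview of results in this work

For mode sizes at least two, the feasible set is convex exactly when $\mathcal K$ is hierarchical (Theorem 3.1). This part is elementary. Our main results show that one crossing already makes the problem hard:

| family $\mathcal K$ | $\mathrm{TFP}(\mathcal K)$ | reference |
|---|---|---|
| hierarchical | in NP ∩ coNP | Proposition 2.1, from known results |
| exceptional | NP-hard | Theorem 6.2 |
| every other family | $\exists\mathbb R$-complete | Theorem 5.1 |

Here $\exists\mathbb R$ is the class of problems that reduce in polynomial time to the real solvability of polynomial systems with integer coefficients. It contains NP.

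The last row includes the family of [5], as well as the TT-format with any one crossing matricization added (Corollary 5.2). For all families in this row and $\mathbb K=\mathbb C$, every compact semialgebraic set occurs as an affine section of some $\mathcal F^2_{\mathcal K}(n)$ (Theorem 5.4).

### 1.3 Other results on the feasibility problem

Feasibility was first considered for the Tucker format, by Hackbusch and Uschmajew [8]; see also [7]. For two crossing sets, it asks for the singular values of a matrix together with those of its rearrangement in the sense of Van Loan and Pitsianis [22].

We use several existing ideas. Lemma 4.2 is the equality case of the Ky Fan type inequalities in [6, 15, 16]. Reading sums of Hermitian $2\times2$ matrices as polygons is classical [9]. The hardness of linkages is due to Schaefer [19], and the proof of Theorem 5.4 follows the pattern of Kempe's universality theorem [11]. Extremal rearrangements of the entries of a nonnegative matrix, as in Section 6, were studied by Schwarz [20].

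### 1.4 Organization of article

Section 2 reduces hierarchical families to single modes and all other families to order four. Section 3 treats convexity. In Section 4 we encode linkages in singular values, and Section 5 draws the consequences. Section 6 deals with exceptional families.

## 2 Reduction to single modes and to order four

The first statement combines the decoupling of [15] with results on moment polytopes.

**Proposition 2.1 (Hierarchical families).** *If $\mathcal K$ is hierarchical, then $\mathcal F^2_{\mathcal K}(n)$ is a convex polyhedral cone, and $\mathrm{TFP}(\mathcal K)$ lies in NP ∩ coNP.*

*Proof.* Suppose that some $J\in\mathcal K$ has $2\le|J|\le d-2$. An SVD $A^{(J)}=U\Sigma V^H$ gives two tensors $U\Sigma$ and $\Sigma V^H$ of smaller order, each with one new mode. The tensor $A$ arises from either of them by an isometry in that mode. Hence the first carries the lists of all members of $\mathcal K$ contained in $J$. The second carries those of all members that contain $J$ or are disjoint from it.

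Conversely, two tensors that both have the list $\lambda^{(J)}$ in their new mode can be written as $U\Sigma W_1$ and $W_2\Sigma V^H$ with unitary $W_1,W_2$. They combine to $U\Sigma V^H$. Thus feasibility is equivalent to two hierarchical problems of smaller order.

Repeating this leaves a bounded number of problems of polynomial size in which only lists of single modes are prescribed. For $\mathbb K=\mathbb C$, after normalization, each asks for membership in the moment polytope of a representation of a product of unitary groups. This is a convex polytope [13], and membership is in NP ∩ coNP [4]. By the theorem of O'Shea and Sjamaar [18], applied to complex conjugation, real tensors give the same polytope. ∎

A tensor of order four has seven nontrivial matricizations up to transposition. We label them $1,2,3,4,12,13,23$. If all but four mode sizes equal one, then each $J\in\mathcal K$ *induces* one of these seven, or a trivial matricization with the list $(\|A\|_F^2)$.

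**Lemma 2.2 (Restriction to four modes).** *Let $\mathcal K$ be non-hierarchical. Four modes can be selected and labelled such that $\mathcal K$ induces $12$ and $23$. If $\mathcal K$ is exceptional, it induces at most $13$ in addition. Otherwise, the selection can be made such that $1$ is induced as well.*

*Proof.* Let $J,J'\in\mathcal K$ cross. The classes $J\setminus J'$, $J\cap J'$, $J'\setminus J$ and $(J\cup J')^c$ are nonempty, the last because it contains $d$. Select one mode from each. Then $J$, $J'$ and $J\triangle J'$ induce the three pairings of the selected modes.

If $\mathcal K$ is not exceptional, it has a member $J''\notin\{J,J',J\triangle J'\}$. If $J''$ is a union of classes, it consists of one or three of them. Otherwise it splits some class, and we choose the representative of that class such that $J''$ contains an odd number of selected modes.

In both cases $J''$ separates one selected mode from the other three. Label that mode $1$, its partner under $J$ by $2$, and its partner under $J'$ by $4$. ∎

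## 3 Cones of squared feasible values

**Theorem 3.1 (The cone property characterizes hierarchies).** *Let $n_\mu\ge2$ for all $\mu$. Then $\mathcal F^2_{\mathcal K}(n)$ is convex if and only if $\mathcal K$ is hierarchical. Otherwise it is not a finite union of convex sets.*

*Proof.* By Proposition 2.1, it suffices to treat a family with crossing members $J,J'$. Merge each of the four classes above into one mode, so that $J=12$ and $J'=23$. Let $a=\min(n_1,n_2)\ge2$ and $b=\min(n_3,n_4)\ge2$ refer to the merged sizes.

Intersect the feasible set with $\lambda^{(12)}=(1,0,\dots)$ and project to $\lambda^{(23)}$. Call the result $\Pi$. The corresponding tensors are the products $X\otimes Y$ of matrices of Frobenius norm one, and their matricization $23$ is the Kronecker product of $X^T$ and $Y$. Therefore $\Pi$ consists of the sorted lists $(\alpha_i\beta_j)$, for probability vectors $\alpha\in\mathbb R^a$ and $\beta\in\mathbb R^b$.

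This is a Lipschitz image of a set of dimension $a+b-2<ab-1$, so it has no interior point in the probability simplex. Every convex subset of $\Pi$ thus lies in the kernel of a nonzero linear form.

If the feasible set were a finite union of convex sets, so would be $\Pi$. There are only finitely many ways to sort, so every pair $(\alpha,\beta)$ would be a zero of one of finitely many nonzero bilinear forms. By homogeneity, their product would vanish on the positive orthant, which is impossible. ∎

For example, let $n=(2,2,2,2)$ and $\lambda^{(12)}=(1,0,0,0)$. Then $x=\lambda^{(23)}$ must satisfy $x_1x_4=x_2x_3$. Both $(1,0,0,0)$ and $\frac14(1,1,1,1)$ occur, but their midpoint does not.

## 4 Linkages and feasibility of triples

### 4.1 Length systems and their lists

Let $\mathbb E$ be the space of traceless Hermitian $2\times2$ matrices over $\mathbb K$, with the Euclidean norm $|y|^2=\frac12\operatorname{tr}y^2$. The eigenvalues of $y$ are $\pm|y|$. The dimension of $\mathbb E$ is two for $\mathbb K=\mathbb R$ and three for $\mathbb K=\mathbb C$.

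**Definition 4.1 (Length system).** *A* length system *is a pair $(L,r)\in\mathbb R^{p\times q}\times\mathbb R^p$. It is* solvable *if there are unit vectors $y_1,\dots,y_q\in\mathbb E$ with*
$$\Big|\sum_{e=1}^qL_{se}y_e\Big|=r_s,\qquad s=1,\dots,p.$$

Rows with $r_s=0$ are homogeneous linear equations. In particular, $y\perp z$ can be imposed through a new unit vector $w$ and the equation
$$3y+4z-5w=0. \tag{4.1}$$

We now assign seven lists to $(L,r)$. Let $N=2q$, and let $m$ be the least power of two greater than $2p+2q$. Set
$$\ell=\begin{pmatrix}0&0\\L&0\\-L&0\\I_q&0\\-I_q&0\end{pmatrix}\in\mathbb R^{m\times N},\qquad \hat r=(0,\dots,0,\ r,\ r,\ \underbrace{1,\dots,1}_{2q})\in\mathbb R^m,$$
and $\ell_{s0}=0$. The first row of $\ell$ and all its column sums vanish, and $\hat r_1=0$.

Let $h$ be the least integer greater than $2\max|\ell_{se}|$, so that $h\ge3$. For $s=1,\dots,m$, define
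$$b_s=h\big((N+1)m+1-s\big),\qquad c_e=N+1-e\quad(1\le e\le N),$$
$$\eta=b_1(c_1+\dots+c_N),\qquad c_0=2\eta,\qquad a_{es}=c_e(b_s+\ell_{se})\quad(0\le e\le N).$$
The numbers $b_s+\ell_{se}$ decrease strictly in $s$ and lie in $(hNm,\,h(N+1)m]$. Moreover, $Nc_e\ge(N+1)c_{e+1}$. Consequently,
$$a_{01}>\dots>a_{0m}>a_{11}>\dots>a_{1m}>\dots>a_{Nm}>0, \tag{4.2}$$
and by construction
$$\sum_{e\ge1}a_{e1}=\eta,\qquad a_{0s}-a_{0,s+1}\ge6\eta. \tag{4.3}$$

Put $t_s=\sum_{e=0}^Na_{es}$ and $\bar b=\sum_sb_s$. Further, let $\delta_0=0$ and $\delta_e=1$ for $e\ge1$. The *lists of $(L,r)$* are the following.

| $J$ | entries of $\lambda^{(J)}$ |
|---|---|
| $1$ | $a_{es}$, for all $e,s$ |
| $12$ | $\bar b\,c_e=\sum_sa_{es}$, for all $e$ |
| $23$ | $\frac12(t_1+\hat r_1,\ t_1-\hat r_1,\ \dots,\ t_m+\hat r_m,\ t_m-\hat r_m)$ |
| $2$ | $t_s$, for all $s$ |
| $3$ | $\frac12\bar b\sum_ec_e$, twice |
| $4$ | $\frac12\bar b\,(c_e\pm\delta_e)$, for all $e$ and both signs |
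| $13$ | $\frac12(b_s+\ell_{se})(c_e\pm\delta_e)$, for all $e,s$ and both signs |

The list $\lambda^{(23)}$ is taken in the order shown, so it is infeasible if that order is not weakly decreasing. The other lists are sorted. Only $\lambda^{(23)}$ depends on $r$.

### 4.2 Tensors with three prescribed lists

Throughout this subsection, $A$ has size $n_1\times m\times2\times n_4$, with arbitrary $n_1,n_4$, and realizes $\lambda^{(1)}$, $\lambda^{(12)}$ and $\lambda^{(23)}$. We use Ky Fan's principle: if $H\succeq0$ and $P$ is an orthogonal projection of rank at most $k$, then $\operatorname{tr}PH$ is at most the sum of the $k$ largest eigenvalues of $H$.

**Lemma 4.2 (Splitting).** *There are positive semi-definite matrices $B_e\in\mathbb K^{m\times m}$ with eigenvalues $a_{e1},\dots,a_{em}$, and $C_e\in\mathbb K^{2\times2}$ with trace one, such that*
$$\rho_{23}=\sum_{e=0}^NB_e\otimes C_e .$$

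*Proof.* An SVD of $A^{(12)}$ gives $A=\sum_{e=0}^N\Phi_e\otimes\Psi_e$. Here the $\Psi_e\in\mathbb K^{2\times n_4}$ are orthonormal, and $\Phi_e\in\mathbb K^{n_1\times m}$ satisfies $\|\Phi_e\|_F^2=\sum_sa_{es}$. Hence $\rho_1=\sum_e\Phi_e\Phi_e^H$.

Let $P$ project onto the range of $\Phi_0$. Its rank is at most $m$, so (4.2) gives
$$\sum_sa_{0s}=\operatorname{tr}P\Phi_0\Phi_0^H\le\operatorname{tr}P\rho_1\le\sum_sa_{0s}.$$
Thus $P\Phi_e=0$ for $e\ge1$, and $\Phi_0\Phi_0^H$ is an orthogonal direct summand of $\rho_1$. By its rank and trace, its nonzero eigenvalues are $a_{01},\dots,a_{0m}$.

Remove this summand and repeat. It follows that the $\Phi_e$ have pairwise orthogonal ranges, and that $\Phi_e$ has squared singular values $a_{e1},\dots,a_{em}$. In
$$\rho_{23}=\sum_{e,e'}\Phi_e^T\overline{\Phi_{e'}}\otimes\Psi_e\Psi_{e'}^H,$$
all terms with $e\ne e'$ therefore vanish. Take $B_e=\Phi_e^T\overline{\Phi_e}$ and $C_e=\Psi_e\Psi_e^H$. ∎

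The eigenvalues of the $C_e$ are unknown, so Ky Fan's principle cannot be applied to each summand with a sharp bound. The dominant term $e=0$ makes up for this. After a unitary change of basis in mode $2$, we may assume that $B_0=\operatorname{diag}(a_{01},\dots,a_{0m})$.

**Lemma 4.3 (Alignment).** *In this basis,*
$$\rho_{23}=\bigoplus_{s=1}^m\ \sum_{e=0}^Na_{es}C_e,$$
*and block $s$ has the eigenvalues $\frac12(t_s\pm\hat r_s)$.*

*Proof.* The largest eigenvalue of $\rho_{23}$ is $\frac12t_1=\frac12(a_{01}+\eta)$. Since $B_0\otimes C_0\preceq\rho_{23}$ and $\operatorname{tr}C_0=1$, both eigenvalues of $C_0$ lie within $\eta/(2a_{01})$ of $\frac12$. So the eigenvalues of $a_{0s}C_0$ lie within $\eta/2$ of $a_{0s}/2$.

Fix $1\le k<m$. Let $P$ project onto the first $k$ coordinates of $\mathbb K^m$, and put $Q_0=P\otimes I_2$. Let $Q$ project onto the first $2k$ vectors of a fixed ordered eigenbasis of $\rho_{23}$. Then
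$$\operatorname{tr}Q\rho_{23}=\sum_{s\le k}t_s=\sum_{e=0}^N\sum_{s\le k}a_{es}. \tag{4.4}$$
As $Q$ and $Q_0$ have equal rank, we can set
$$\vartheta:=\operatorname{tr}Q(I-Q_0)=\operatorname{tr}(I-Q)Q_0=\tfrac12\|Q-Q_0\|_F^2 .$$

The matrix $H=B_0\otimes C_0$ commutes with $Q_0$. By (4.3) and the first paragraph, its eigenvalues on the range of $Q_0$ exceed those on the kernel by at least $2\eta$. Hence
$$\operatorname{tr}QH=\operatorname{tr}Q_0H-\operatorname{tr}(I-Q)Q_0H+\operatorname{tr}Q(I-Q_0)H\le\sum_{s\le k}a_{0s}-2\eta\vartheta. \tag{4.5}$$

For $e\ge1$, define $R_e$ by $\operatorname{tr}R_eX=\operatorname{tr}Q(X\otimes C_e)$ for all $X$. Then $0\preceq R_e\preceq I$, and
$$\operatorname{tr}R_e=\operatorname{tr}Q(P\otimes C_e)+\operatorname{tr}Q((I-P)\otimes C_e)\le k+\vartheta .$$
The positive part of $B_e-a_{ek}I$ has trace $\sum_{s\le k}(a_{es}-a_{ek})$. Therefore
$$\operatorname{tr}Q(B_e\otimes C_e)=\operatorname{tr}R_e(B_e-a_{ek}I)+a_{ek}\operatorname{tr}R_e\le\sum_{s\le k}a_{es}+a_{ek}\vartheta. \tag{4.6}$$

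Add (4.5) and all inequalities (4.6), and compare with (4.4). Since $\sum_{e\ge1}a_{ek}\le\eta$, we obtain $0\le-\eta\vartheta$. So $Q=Q_0$, and each (4.6) is an equality, which now reads $\operatorname{tr}PB_e=\sum_{s\le k}a_{es}$.

This holds for every $k$. Hence $\rho_{23}$ is block diagonal with the stated eigenvalues, and the diagonal entries of $B_e$ are $a_{e1},\dots,a_{em}$. These entries determine the blocks. ∎

### 4.3 Equivalence to solvability

**Theorem 4.4 (Length systems as feasibility problems).** *Let $(L,r)$ be a length system.*

*(a) If it is solvable and $r\in[0,1]^p$, then one tensor of size $(N+1)m\times m\times2\times2(N+1)$ realizes all seven of its lists.*

*(b) If a tensor with $n_2=m$ and $n_3=2$ realizes $\lambda^{(1)}$, $\lambda^{(12)}$ and $\lambda^{(23)}$, then the system is solvable.*

*Proof.* Hermitian matrices $C_e$ of trace one can be written uniquely as $C_e=\frac12(I+y_e/c_e)$ with $y_e\in\mathbb E$. In this notation,
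$$\sum_{e=0}^Na_{es}C_e=\frac12\Big(t_sI+b_s\sum_{e=0}^Ny_e+\sum_{e=1}^N\ell_{se}y_e\Big). \tag{4.7}$$

(a) Extend a solution by $y_0=0$ and $y_{q+e}=-y_e$ for $1\le e\le q$. Then $\sum_ey_e=0$, and $C_e$ has the nonnegative eigenvalues $\frac12(1\pm\delta_e/c_e)$. Index mode $1$ by pairs $(e,s)$ and mode $4$ by pairs $(e,j)$. Let
$$A\big((e,s),\,s,\,i,\,(e,j)\big)=\sqrt{a_{es}}\,\big(C_e^{1/2}\big)_{ij},$$
and let all other entries vanish. Direct contraction gives
$$\rho_1=\operatorname{diag}(a_{es}),\qquad\rho_2=\operatorname{diag}(t_s),\qquad\rho_3=\bar b\sum_ec_eC_e,\qquad\rho_4=\bigoplus_e\bar b\,c_eC_e^T,$$
$$\rho_{12}=\sum_e\phi_e\phi_e^H,\qquad\rho_{13}=\bigoplus_{e,s}a_{es}C_e,\qquad\rho_{23}=\bigoplus_s\sum_ea_{es}C_e .$$
Here $\phi_e$ has the entries $\sqrt{a_{es}}$ at the positions $((e,s),s)$, so these vectors are pairwise orthogonal.

By (4.7) and $\sum_ey_e=0$, these matrices have the required eigenvalues. The list $\lambda^{(23)}$ is weakly decreasing, since $0\le\hat r_s\le1$ and $t_s-t_{s+1}\ge6\eta\ge2$.

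(b) As $\lambda^{(23)}$ is weakly decreasing, $\hat r\ge0$. Lemma 4.3 and (4.7) give vectors $y_0,\dots,y_N$ with
$$\Big|b_s\sum_{e=0}^Ny_e+\sum_{e=1}^N\ell_{se}y_e\Big|=\hat r_s,\qquad s=1,\dots,m.$$
The case $s=1$ shows that $\sum_ey_e=0$. The rows of $I_q$ then show that $y_1,\dots,y_q$ are unit vectors, and the rows of $L$ show that they solve the system. ∎

## 5 Completeness and universality

### 5.1 The existential theory of the reals

We use the following theorem of Schaefer [19] on linkages with unit edges. It is $\exists\mathbb R$-complete to decide whether the vertices of a given graph can be mapped to the plane, not necessarily injectively, such that adjacent vertices have distance one.

**Theorem 5.1 (Completeness).** *Let $\mathcal K$ be neither hierarchical nor exceptional. Then $\mathrm{TFP}(\mathcal K)$ is $\exists\mathbb R$-complete, for both choices of $\mathbb K$. This remains true for lists of integers written in unary.*

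*Proof.* Feasibility means that there are a tensor $A$ and unitary matrices $U_J$ with $\rho_J=U_J\operatorname{diag}(\lambda^{(J)})U_J^H$. For fixed $d$, this is a real polynomial system of polynomial size. So the problem lies in $\exists\mathbb R$.

Given a graph, orient its edges and introduce a unit vector for each. Require the signed sum along every fundamental cycle to vanish. If $\mathbb K=\mathbb C$, add a unit vector $z$ and make all edge vectors orthogonal to it by (4.1). The resulting length system is solvable exactly when the graph has the required map to the plane. It has $r=0$ and integer coefficients of modulus at most five.

After doubling, its seven lists consist of integers of polynomial magnitude. Select four modes by Lemma 2.2, give them the sizes in Theorem 4.4(a), and give all other modes size one. Prescribe for each $J\in\mathcal K$ the list of the matricization that it induces.

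If the system is solvable, this collection is feasible by Theorem 4.4(a). Since $1$, $12$ and $23$ are induced, the converse follows from Theorem 4.4(b). ∎

**Corollary 5.2 (Tensor trains with one more matricization).** *Let $J\subset\{1,\dots,d-1\}$ satisfy $|J|\ge2$ and $J\notin\mathcal K_{\rm TT}$. Then $\mathrm{TFP}(\mathcal K_{\rm TT}\cup\{J\})$ is $\exists\mathbb R$-complete.*

*Proof.* The set $J$ crosses $\{1,\dots,\max J-1\}$. In particular $d\ge4$, so the family has at least four members and is not exceptional. ∎

For $d=4$ and $J=\{1,3\}$, this is the question whether a tensor can have given TT-singular values both before and after its two middle modes are swapped. Each ordering by itself is decided by the linear program of [15].

Large mode sizes can be traded for a growing order.

**Corollary 5.3 (Binary modes).** *Let $d$ and an interval $J$ be part of the input, and let all mode sizes equal two. Then feasibility for $\mathcal K_{\rm TT}\cup\{J\}$ is $\exists\mathbb R$-hard.*

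*Proof.* Take the four-mode instance from the proof of Theorem 5.1. Pad $n_1$ and $n_4$ to powers of two, and split each index into binary digits. Let $J$ consist of the digits of modes $2$ and $3$. The total number of tensor entries remains polynomial.

We need lists for the new cuts that can be computed without knowing a solution. In Theorem 4.4(a), $\rho_1$ is a known diagonal matrix, and so is $\rho_4$ after a unitary change of basis in mode $4$. Their partial traces give the lists for cuts inside these modes.

For a cut inside mode $2$, write $s=(s',s'')$. Tracing out $s''$ in $\rho_{12}=\sum_e\phi_e\phi_e^H$ gives the eigenvalues $\sum_{s'}a_{e,(s',s'')}$, one for each pair $(e,s'')$.

With these lists prescribed, a solution yields a realizing tensor. The converse is Theorem 4.4(b). ∎

### 5.2 Affine sections of the feasible set

**Theorem 5.4 (Universality).** *Let $\mathbb K=\mathbb C$, and let $\mathcal K$ be neither hierarchical nor exceptional. For every compact semialgebraic set $\mathcal S\subset\mathbb R^k$, there are mode sizes $n$ and an injective affine map $\iota$ on $\mathbb R^k$ such that*
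$$\mathcal S=\{x\in\mathbb R^k\mid\iota(x)\in\mathcal F^2_{\mathcal K}(n)\}.$$

*Proof.* We may assume that $\mathcal S\subset[0,1]^k$. It suffices to find $L$ such that $(L,(0,\dots,0,x))$ is solvable exactly for $x\in\mathcal S$. Indeed, the lists of this system depend affinely and injectively on $x$, through $\lambda^{(23)}$, so Lemma 2.2 and Theorem 4.4 then give the claim.

*Equations for $\mathcal S$.* A closed semialgebraic set has the form $\{x\mid\max_i\min_jp_{ij}(x)\ge0\}$ for finitely many polynomials [2, Theorem 2.7.2]. Products can be expressed by squares, and a number is nonnegative exactly when it is a square. The maximum and minimum of $t,t'$ are $\frac12(t+t'\pm u)$, where $u\ge0$ and $u^2=(t-t')^2$.

Thus $\mathcal S$ is the projection of the solution set of finitely many affine equations and equations $t'=t^2$. All variables are bounded on that solution set, since $\mathcal S$ is compact.

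*Variables.* By (4.1), we can impose that three unit vectors $f_1,f_2,f_3$ form an orthonormal basis of $\mathbb E$. Any unit vector with fixed coordinates in this basis is then available through a linear equation. For an orthonormal basis $g,g',g''$ of such vectors, introduce four unit vectors with
$$y+y'=z+z',\qquad y,y'\perp g',\qquad z,z'\perp g''.$$
The possible values of $y+y'$ are exactly the vectors $\xi g$ with $|\xi|\le2$. We call $y+y'$ a *slider along $g$*. This is the principle of Sarrus's straight-line linkage.

Represent each variable $t$ by a slider $\varepsilon tf_1$, with a fixed small $\varepsilon>0$. Affine equations become homogeneous linear equations between sliders and $f_1$.

*Squares.* The equation $t'=t^2$ is equivalent to $\xi_1^2+\xi_2^2=\xi_3^2$ for
$$(\xi_1,\xi_2,\xi_3)=\varepsilon\,(t'-1,\ 2t,\ t'+1).$$
The vectors $\xi_if_1$ are linear combinations of vectors already introduced. We obtain $\xi_2f_2$ as a slider along $f_2$ whose sum with $\xi_2f_1$ is a slider along $(f_1+f_2)/\sqrt2$. With a further slider $\zeta f_3$, require both
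$$\xi_1f_1+\xi_2f_2+\zeta f_3\qquad\text{and}\qquad\xi_3f_1+\zeta f_3$$
to equal new unit vectors. This implies $\xi_1^2+\xi_2^2=\xi_3^2$. Conversely, it can be satisfied whenever this equation holds and $|\xi_3|\le1$. By boundedness, one $\varepsilon$ works for all of $\mathcal S$.

Finally, add $k$ rows, the $j$th of which gives the length $x_j$ to $\varepsilon^{-1}$ times the slider of the $j$th coordinate. Points of $\mathcal S$ have nonnegative coordinates, so the system is solvable exactly for $x\in\mathcal S$. ∎

## 6 Feasibility of crossing pairs

An exceptional family induces no single mode, so Lemma 4.2 is not available. We use a different equality case.

### 6.1 The largest singular value

An *arrangement* of $w_1\ge\dots\ge w_{ab}>0$ is an $a\times b$ matrix $W$ with these entries. Let $A_W$ be the tensor of size $a\times a\times b\times b$ with $A_W(i,i,j,j)=W_{ij}$ and all other entries zero. Its matricization $12$ has the singular values of $W$, while $13$ and $23$ have the singular values $w$.

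**Lemma 6.1 (Extremal tensors).** *Let $A\in\mathbb K^{a\times a\times b\times b}$ satisfy $\mathrm{sv}(A^{(23)})=w$, with $w_{ab}>0$. Then*
$$\|A^{(12)}\|_2\le\omega:=\max\{\|W\|_2\mid W\text{ is an arrangement of }w\}.$$
*If equality holds, then up to unitary changes of basis in the four modes, $A=A_W$ for a maximizing arrangement $W$.*

*Proof.* The leading singular vectors of $A^{(12)}$ are matrices of sizes $a\times a$ and $b\times b$. After changes of basis they are $\operatorname{diag}(x)$ and $\operatorname{diag}(y)$, with nonnegative unit vectors $x,y$.

Enumerate the pairs $(i,j)$ by $t=1,\dots,ab$ such that $z_t=x_iy_j$ is weakly decreasing. Let $W$ have $w_t$ in position $t$. Write $M=A^{(23)}$ with rows and columns in this order, so that $M_{tt}=A(i,i,j,j)$. Partial sums of diagonal entries are bounded by those of the singular values, so
$$\Delta_t:=\sum_{s\le t}(w_s-\operatorname{Re}M_{ss})\ge0 .$$
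With $z_{ab+1}=w_{ab+1}=0$, summation by parts gives
$$x^TWy-\|A^{(12)}\|_2=\sum_t(z_t-z_{t+1})\Delta_t\ge0. \tag{6.1}$$
This proves the inequality.

In the case of equality, $Wy=\omega x$ and $W^Tx=\omega y$. As $W$ is positive, so are $x$ and $y$.

Suppose that $z_t=z_{t+1}$ but $w_t\ne w_{t+1}$ for some $t<ab$. Swapping these two entries gives an arrangement $W'$ with $x^TW'y=\omega$. Hence $(W-W')y=0$ and $(W-W')^Tx=0$. The first equation fails if the two positions lie in different rows, and the second fails if they lie in different columns. This is a contradiction.

So $w_t>w_{t+1}$ implies $z_t>z_{t+1}$, and then $\Delta_t=0$ by (6.1). We conclude that
$$\|M-\operatorname{diag}(w)\|_F^2=2\sum_t(w_t-w_{t+1})\Delta_t=0 .\qquad∎$$

### 6.2 Reduction from the partition problem

**Theorem 6.2 (Exceptional families).** *If $\mathcal K$ is exceptional, then $\mathrm{TFP}(\mathcal K)$ is NP-hard, for both choices of $\mathbb K$.*

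*Proof.* Given positive integers $p_1,\dots,p_k$, it is NP-complete to decide whether $\sum_i\epsilon_ip_i=0$ for some signs $\epsilon_i$ [12]. We construct a list whose maximizing arrangements correspond to the choices of signs.

*Step 1: one block.* Let $u=(1,2,3)^T$, $v_0=(1,2,4)^T$ and
$$Z_0=\begin{pmatrix}3&3&0\\3&0&-12\\-3&-1&8\end{pmatrix},\qquad S(\epsilon,\epsilon')=\begin{pmatrix}0&2\epsilon&-\epsilon'\\-2\epsilon&\epsilon'&0\\0&0&0\end{pmatrix},\quad\epsilon,\epsilon'\in\{\pm1\}.$$
The matrix $uv_0^T$ has equal entries exactly at $(1,2),(2,1)$ and at $(1,3),(2,2)$. Swapping the first or the second pair preserves $Z_0$, and flips $\epsilon$ or $\epsilon'$ in $S$, respectively. One computes
$$Z_0^Tu=0,\qquad|S^Tu|^2=25+8\epsilon\epsilon',\qquad Sv_0=(\epsilon-\epsilon')(4,-2,0)^T. \tag{6.2}$$
Put $S_1=S(1,1)$ and $E=Z_0S_1^T+S_1Z_0^T$. The vector $S_1^Tu=(-4,4,-1)^T$ lies in the kernel of $Z_0$, so $Eu=0$. Moreover, $\operatorname{tr}E=0$ and $E_{11}=12$. Thus $E$ has eigenvalues $\pm\nu\ne0$ on $u^\perp$.

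*Step 2: the instance.* We build a vector $v\in\mathbb Z^b$ and rational $3\times b$ matrices $Z=Z(\epsilon,\epsilon')$, for $\epsilon,\epsilon'\in\{\pm1\}^k$.

The vector $v$ starts with the blocks $16^iv_0$, $i=1,\dots,k$. Its next entry is $16^{k+2}$, and each further entry is four times the preceding one. The matrix $Z$ starts with the blocks $p_iZ_0+S(\epsilon_i,\epsilon_i')$, followed by the column
$$z=-16^{-k-2}\sum_i16^ip_iZ_0v_0 .$$

Let $G=\sum_i(p_i^2Z_0Z_0^T+S_1S_1^T)+zz^T$. Let $\kappa$ be the least integer that bounds all absolute row sums of $G$. Then $\kappa I-G$ is diagonally dominant, and hence a nonnegative rational combination of matrices $\xi\xi^T$ with $\xi\in\{e_i,\ e_i\pm e_j\}$. A positive fraction $P/Q=PQ/Q^2$ is a sum of $O(\log 2PQ)$ rational squares, by the binary expansion of $PQ$. We can therefore compute in polynomial time rational vectors $\xi_j$ with
$$\kappa I-G=17\sum_j\xi_j\xi_j^T .$$
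For each $j$, append the two columns $4\xi_j,\,-\xi_j$ to $Z$. Their contributions to $Zv$ cancel. If necessary, append a zero column so that $3\nmid b$.

By (6.2), for all signs,
$$Zv=\sum_i16^i(\epsilon_i-\epsilon_i')\,(4,-2,0)^T,\qquad\text{so}\quad u^TZv=0,\quad|Zv|\le\tfrac14|v|. \tag{6.3}$$
If $\epsilon=\epsilon'$, then $Zv=0$ and $ZZ^T=\kappa I+(\sum_i\epsilon_ip_i)E$. Comparing with this case, we get for all signs
$$R^2:=\|Z\|_F^2=3\kappa,\qquad|Z^Tu|^2=14\kappa-16\,\#\{i\mid\epsilon_i\ne\epsilon_i'\}. \tag{6.4}$$

Set $T=48\kappa\sum_jv_j\ge4R^2|u||v|$ and $\tau=T|u||v|$, and define
$$W(\epsilon,\epsilon')=Tuv^T+Z(\epsilon,\epsilon').$$
These matrices are all arrangements of one positive rational list $w$. The squared singular values of $W(\epsilon,\epsilon)$ are
$$\tau^2+\kappa\qquad\text{and}\qquad\kappa\pm\nu\sum_i\epsilon_ip_i . \tag{6.5}$$
The first is the largest, since the other two are nonnegative and sum to $2\kappa$. We prescribe the rational data
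$$n=(3,3,b,b),\qquad\lambda^{(12)}=(\tau^2+\kappa,\kappa,\kappa),\qquad\lambda^{(23)}=\lambda^{(13)}=w^2 .$$
By Lemma 2.2, this defines an instance of $\mathrm{TFP}(\mathcal K)$ of polynomial size.

*Step 3: the maximizing arrangements.* Let $W$ be an arrangement of $w$ with $\|W\|_2^2\ge\tau^2+\kappa$. We claim that, up to permutations of rows and columns, it is some $W(\epsilon,\epsilon)$.

Since $\|W\|_F^2=\tau^2+3\kappa$, the second singular value of $W$ is at most $R$. Write $W=TW_0+Z'$, where $W_0$ and $Z'$ are the corresponding rearrangements of $uv^T$ and $Z$. The two largest singular values of $W_0$ are at most $|u||v|$ and $2R/T$. Their product is less than one and bounds every $2\times2$ minor. As $W_0$ is integral, it has rank one.

The $3$-adic valuations of its entries therefore have the form $\alpha_i+\beta_j$. They take only the values $0$ and $1$, so $\alpha$ or $\beta$ is constant. Hence the $b$ entries divisible by three fill whole columns or whole rows. Since $3\nmid b$, they fill one row, which we order as $3v^T$. The other two rows are multiples of $v^T$, and their smallest and largest entries show that the factors are $1$ and $2$.

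So we may assume that $W_0=uv^T$. The only equal entries of this matrix are the pairs from Step 1, and hence $W=W(\epsilon,\epsilon')$ for some signs.

Suppose that $\epsilon\ne\epsilon'$. Decompose $WW^T$ with respect to $\mathbb Ru\oplus u^\perp$, with leading entry $\theta$, off-diagonal part $g$ and lower block $H$. By (6.3) and (6.4),
$$\tau^2\le\theta\le\tau^2+\kappa-\tfrac87,\qquad|g|\le\tfrac14\tau+R^2\le\tfrac12\tau,\qquad\|H\|_2\le R^2\le\tfrac12\tau^2 .$$
The Schur complement then gives
$$\|W\|_2^2\le\theta+\frac{|g|^2}{\theta-\|H\|_2}\le\theta+\tfrac12<\tau^2+\kappa,$$
a contradiction. This proves the claim, and shows that $\omega^2=\tau^2+\kappa$ in Lemma 6.1.

*Step 4: equivalence.* If $\sum_i\epsilon_ip_i=0$, then the real tensor $A_{W(\epsilon,\epsilon)}$ realizes all three lists, by (6.5).

Conversely, a tensor that realizes $\lambda^{(12)}$ and $\lambda^{(23)}$ gives equality in Lemma 6.1. By Step 3, its list $\lambda^{(12)}$ equals (6.5) for some $\epsilon$. Since $\nu\ne0$, it follows that $\sum_i\epsilon_ip_i=0$. ∎

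**Corollary 6.3 (Dichotomy).** *The problem $\mathrm{TFP}(\mathcal K)$ is NP-hard for every non-hierarchical family. If NP ≠ coNP, then it lies in coNP if and only if $\mathcal K$ is hierarchical.*

*Proof.* Combine Proposition 2.1 with Theorems 5.1 and 6.2. ∎

## 7 Conclusions and outlook

The hierarchy condition is necessary for the cone property as soon as all mode sizes are at least two. Unless NP = coNP, it is also necessary for infeasibility to have certificates that can be checked in polynomial time. Under that assumption, no non-hierarchical family admits an efficiently constructible linear program like the one given by honeycombs.

Two questions remain. For exceptional families we have proved only NP-hardness, with numbers in binary, and we do not know whether these problems are $\exists\mathbb R$-complete. Moreover, our results concern exact feasibility. Hardness of approximation would require stable versions of Lemmas 4.2 and 4.3, which we have not pursued.
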